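# THE LIMIT GRAPH OF SAMPLE AVERAGES OF RANDOM SET VALUED MAPPINGS WITHOUT SEMICONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the graphs of Minkowski sample averages of a random set valued mapping converge to when the distribution is not discrete and the mapping is not semicontinuous. The sample is iid. The mapping is Borel, is defined on a compact metric space, and has nonempty values in a fixed compact subset of a Hilbert space. We prove that the graphs converge almost surely, in Hausdorff distance, to a deterministic set, and we give a formula for this set. It can be larger than the closed graph of the expectation, and we describe all limits compatible with a given expectation. We also prove a large deviation principle and a distribution-free bound on the deviation of the limit from the sample graph. The constant in this bound is asymptotically exact in finite dimensions, while the opposite deviation can decay arbitrarily slowly. As an application we identify the graphical limit of the Clarke subdifferentials of sample averages of uniformly Lipschitz random functions.

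**Keywords:** random set valued mapping, Minkowski average, graph distance, law of large numbers, concentration inequality, large deviation, subdifferential.

## 1. Introduction

Laws of large numbers for random mappings justify replacing an inclusion $0\in\mathbf ES(\xi,x)$ by its sample average version. The relevant convergence is that of graphs, because it controls cluster points of solutions. For constant mappings, i.e. random sets, the strong law is due to (Artstein and Vitale, 1975) and the large deviation principle to (Cerf, 1999).

For general mappings three kinds of hypotheses have been used. The first is discreteness. In (Norkin and Wets, 2012) the graph distance is bounded for discrete distributions without any semicontinuity, and general distributions are left open. The second is semicontinuity: see (Shapiro and Xu, 2007) and (Norkin and Wets, 2013), as well as (Artstein and Wets, 1995) for epigraphs and (Le, 2026) for other approximations of the measure. The third is a Glivenko–Cantelli condition (Vapnik and Chervonenkis, 1981), (Talagrand, 1987), recently applied to discontinuous problems in (Nguyen *et al.*, 2026). In each case the limit is the expected object. That it need not be so is also known: (Tian and Royset, 2025) construct random Lipschitz functions whose sample subdifferentials do not approach the subdifferential of the expectation.

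This leaves a question that we have not seen raised. *When none of the three hypotheses holds, do the graphs still converge, and to what?* Subadditivity does not answer it, since the graphs are not convex. Indeed, they can oscillate forever along a stationary ergodic sample (Example 3.5).

We show that for iid samples and Borel mappings with compact domain and relatively compact range the graphs always converge, and we compute the limit (Theorem 3.1). We then obtain concentration inequalities and large deviations (Section 4), determine all possible limits (Section 5), and treat subdifferentials (Section 6).

Several ingredients are borrowed. Testing a function class on almost every finite sample goes back to the cited works of Vapnik, Chervonenkis and Talagrand. Our passage to the limit uses Young measures, in the spirit of the treatment of cliques in dense random graphs (Doležal *et al.*, 2017). Exponential approximation of U-statistics appears in (Eichelsbacher and Schmock, 2002). Our examples with independent bits are of the type used by Tian and Royset.

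## 2. Joint graphs and two auxiliary inequalities

Write $\Delta(A,B)=\sup_{a\in A}\operatorname{dist}(a,B)$ and $\mathbf H(A,B)=\max\{\Delta(A,B),\Delta(B,A)\}$. A *random compact set* is a Borel map $T$ into the nonempty compact sets. We denote by $\mathbf E_Q\overline{co}\,T$ the set of integrals $\int s\,dQ$ of Borel selections $s$ of $\overline{co}\,T$. Products carry the Euclidean product metric. Assume that

(i) $\xi_1,\xi_2,\dots$ are iid with law $P$ on a standard Borel space $\Xi$;

(ii) $X$ is a compact metric space, and $Y$ is a compact convex subset of a Hilbert space $H$, with $\|y\|\le b$ on $Y$;

(iii) $S:\Xi\times X\rightrightarrows Y$ has nonempty values and a Borel graph.

Put
$$S^\nu(x)=\frac1\nu\sum_{i=1}^\nu S(\xi_i,x),\qquad \mathbf ES(x)=\mathbf E_P\,\overline{co}\,S(\cdot,x).$$
Here $cl\,S(\cdot,x)$ is replaced by an almost surely equal Borel version. We fix a compact metric generating the $\sigma$-field of $\Xi$, which is possible by the Borel isomorphism theorem. The empirical measure is denoted $P_\nu$.

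Define the *joint graphs* by $G_0=X$ and
$$G_k(\xi_1,\dots,\xi_k)=cl\{(x,y_1,\dots,y_k):\ x\in X,\ y_i\in S(\xi_i,x)\}\subset X\times Y^k .$$
They have two properties.

(a) $G_k$ has nonempty compact values and an analytic graph.

(b) For $0\le k\le\nu$ and distinct $i_1,\dots,i_k\le\nu$, the projection $(x,y_1,\dots,y_\nu)\mapsto(x,y_{i_1},\dots,y_{i_k})$ maps $G_\nu(\xi_1,\dots,\xi_\nu)$ onto $G_k(\xi_{i_1},\dots,\xi_{i_k})$.

Any family with $G_0=X$ and properties (a), (b) is called *consistent*. For such a family put
$$A_\nu=\Big\{\Big(x,\frac1\nu\sum_{i=1}^\nu y_i\Big):\ (x,y_1,\dots,y_\nu)\in G_\nu(\xi_1,\dots,\xi_\nu)\Big\}.$$
For joint graphs, $A_\nu=cl\,gph\,S^\nu$. Analytic sets and their projections are universally measurable (Kechris, 1995), and "measurable" is meant in this sense. In particular,
$$\Phi_k(\xi_1,\dots,\xi_k)=\operatorname{dist}\big(\,\cdot\,,G_k(\xi_1,\dots,\xi_k)\big)$$
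is a bounded measurable map into the separable Banach space $C(X\times Y^k)$.

**2.1 Lemma** (cf. (Cassels, 1975)). Let $T_i\subset H$ be compact, $\|y\|\le b_i$ on $T_i$, $s_i\in\overline{co}\,T_i$ for $i\le\nu$, and $v\in H$. Then there are $y_i\in T_i$ with
$$\Big\|\sum_i y_i-v\Big\|^2\le\Big\|\sum_i s_i-v\Big\|^2+\sum_i\big(b_i^2-\|s_i\|^2\big).$$

*Proof.* Choose independent random points $y_i\in T_i$ with means $s_i$. The mean of the left side is at most the right side. ∎

For $g$ on $\Xi^k$ and $\nu\ge k$, let $U_\nu(g)$ be the average of $g(\xi_{i_1},\dots,\xi_{i_k})$ over all tuples of distinct indices not exceeding $\nu$.

**2.2 Lemma.** Let $c>0$, and let $\varphi_l$, $l\ge1$, be bounded measurable maps from $\Xi^{k_l}$ into separable Banach spaces. There are continuous maps $\psi_{lr}$, $r\ge1$, with $\sup\|\psi_{lr}\|\le\sup\|\varphi_l\|$, and sets $\Omega_\nu\subset\Xi^\nu$ with $P^\nu(\Omega_\nu)\ge1-e^{-c\nu}$, such that the errors $g_{lr}=\|\varphi_l-\psi_{lr}\|$ satisfy
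$$\int g_{lr}\,dP^{k_l}\le\frac1r,\qquad U_\nu(g_{lr})\le\frac1r\quad\text{on }\Omega_\nu\text{ whenever }\nu\ge k_l .$$

*Proof.* Let $0\le g\le M$ on $\Xi^k$, and put $q=\lfloor\nu/k\rfloor\ge\nu/(2k)$. As in (Hoeffding, 1963), $U_\nu(g)$ is the average, over permutations of the sample, of means of $q$ independent copies of $g$. By the inequalities of Markov and Jensen,
$$\mathbf P\{U_\nu(g)>\delta\}\le\Big(e^{-\lambda\delta}\int e^{\lambda g}\,dP^k\Big)^q .$$
Given $a>0$, take $\lambda\delta=2ka+1$. If $\int g\,dP^k$ is small enough in terms of $\lambda$ and $M$, then $\int e^{\lambda g}dP^k\le e$. The bound is then at most $e^{-a\nu}$ for all $\nu\ge k$.

Continuous maps are dense in the Bochner space $L^1(P^k)$, and radial truncation preserves continuity. So we can choose $\psi_{lr}$ for which the above applies with $\delta=1/r$ and $a=c+l+r$. Finally, $\sum_{l,r\ge1}e^{-(l+r)\nu}<1$. ∎

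## 3. Strong law of large numbers for graphs

Let $Q$ be a probability on $\Xi$. Call a random compact set $T(\xi)\subset Y$ *$Q$-attainable at $x$* if, for every $k\ge1$,
$$\{x\}\times T(\xi_1)\times\dots\times T(\xi_k)\subset G_k(\xi_1,\dots,\xi_k)\qquad Q^k\text{-a.s.}\tag{1}$$
For a mapping $S$ this means that any choice of $y_i\in T(\xi_i)$ can be imitated, to any accuracy, by points of the sets $S(\xi_i,x')$ with one common $x'$ arbitrarily close to $x$. Define
$$\Gamma_Q=\{(x,y):\ y\in\mathbf E_Q\,\overline{co}\,T\ \text{ for some }T\text{ that is }Q\text{-attainable at }x\}.$$
We write $\Gamma=\Gamma_P$ and denote its fibre over $x$ by $\Gamma(x)$.

**3.1 Theorem.** Assume (i), (ii). For every consistent family, $\Gamma$ is nonempty and compact, and $\mathbf H(A_\nu,\Gamma)\to0$ almost surely. In particular, under (i)–(iii),
$$\mathbf H(gph\,S^\nu,\Gamma)\to0\qquad\text{almost surely.}$$
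This remains true if the $\nu$-th set is built from its own sample with law $P^\nu$, whatever the dependence between these samples.

The theorem and the large deviation principle both come from the next lemma.

**3.2 Lemma.** Let $Q\ll P$ and $c>0$. There are sets $\Omega_\nu\subset\Xi^\nu$ with $P^\nu(\Omega_\nu)\ge1-e^{-c\nu}$ and the following property. Suppose that $\nu_j\to\infty$, $\omega^j\in\Omega_{\nu_j}$, and the empirical measures $Q_j$ of $\omega^j$ converge weakly to $Q$. Then $\Gamma_Q$ is nonempty and compact, and $\mathbf H(A_{\nu_j}(\omega^j),\Gamma_Q)\to0$.

*Proof.* Take a countable dense subset $\{(x_l,v_l)\}$ of $\Gamma_Q$, possibly empty for the moment. Write $v_l=\int s_l\,dQ$, where $s_l$ is a selection of $\overline{co}\,T_l$ and $T_l$ is $Q$-attainable at $x_l$. Put $D=\{dQ/dP>0\}$.

Apply Lemma 2.2 to all the maps $\Phi_k$, $s_l$ and $1_D$. On $D^k$ the measure $P^k$ is absolutely continuous with respect to $Q^k$. After removing a null set from $\Omega_\nu$, we may therefore assume that (1) holds for each pair $(x_l,T_l)$ on every subsample contained in $D$.

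Let $\varphi$ be any one of these maps, defined on $\Xi^k$, with approximants $\psi_r$ and errors $g_r$. The $g_r$ are uniformly bounded and $Q^k\ll P^k$, so
$$\int g_r\,dQ^k\to0\qquad(r\to\infty).\tag{2}$$

*Step 1: every point of $cl\,\Gamma_Q$ is a limit of points of $A_{\nu_j}$.* For $\varphi=s_l$ or $\varphi=1_D$,
$$\Big\|\int\varphi\,d(Q_j-Q)\Big\|\le\frac1r+\Big\|\int\psi_r\,d(Q_j-Q)\Big\|+\int g_r\,dQ .$$
Letting $j\to\infty$ and then $r\to\infty$ gives $\int s_l\,dQ_j\to v_l$ and $Q_j(D)\to1$.

Write $\omega^j=(\xi_1,\dots,\xi_{\nu_j})$ and $J=\{i:\xi_i\in D\}$. By Lemma 2.1 there are $y_i\in T_l(\xi_i)$, $i\in J$, with
$$\Big\|\sum_{i\in J}\big(y_i-s_l(\xi_i)\big)\Big\|\le b\sqrt{\nu_j}.$$
By (1) and (b), the point $(x_l,(y_i)_{i\in J})$ extends to a point of $G_{\nu_j}(\omega^j)$. Hence
$$\operatorname{dist}\big((x_l,v_l),A_{\nu_j}\big)\le\Big\|\int s_l\,dQ_j-v_l\Big\|+\frac b{\sqrt{\nu_j}}+2b\,Q_j(\Xi\setminus D)\to0 .$$
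The claim follows by density.

*Step 2: every cluster point of a sequence of points of $A_{\nu_j}$ lies in $\Gamma_Q$.* Let $(x^j,y^j_1,\dots,y^j_{\nu_j})\in G_{\nu_j}(\omega^j)$. Suppose that, along a subsequence, $x^j\to x$ and $\nu_j^{-1}\sum_iy_i^j\to v$.

Let $\mu_j$ be the empirical measure of the pairs $(\xi^j_i,y^j_i)$ on the compact space $\Xi\times Y$. Passing to a further subsequence, $\mu_j\to\mu$ weakly. The first marginal of $\mu$ is $Q$, so $\mu=Q(d\xi)\kappa_\xi(dy)$ for a Borel kernel $\kappa$. Also $v=\int y\,d\mu$.

Fix $k$, and let $\psi_r,g_r$ correspond to $\Phi_k$. Use the notation $\boldsymbol\xi\in\Xi^k$ and $\mathbf y\in Y^k$. By (b), for distinct indices,
$$\Phi_k(\xi^j_{i_1},\dots,\xi^j_{i_k})(x^j,y^j_{i_1},\dots,y^j_{i_k})=0 .$$
Tuples with a repeated index form a fraction at most $k^2/\nu_j$ of all tuples. Thus
$$\Big|\int\psi_r(\boldsymbol\xi)(x^j,\mathbf y)\,d\mu_j^k\Big|\le U_{\nu_j}(g_r)+\frac{k^2}{\nu_j}\sup\|\Phi_k\|\le\frac1r+o(1).$$
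The function $\psi_r(\boldsymbol\xi)(x',\mathbf y)$ is jointly continuous on a compact space, so we may let $j\to\infty$. Replacing $\psi_r$ by $\Phi_k$ afterwards gives
$$0\le\int\Phi_k(\boldsymbol\xi)(x,\mathbf y)\,d\mu^k\le\frac1r+\int g_r\,dQ^k .$$
By (2) the integral of $\Phi_k$ is zero.

So for $Q^k$-almost every $\boldsymbol\xi$, the continuous function $\Phi_k(\boldsymbol\xi)(x,\cdot)$ vanishes on the support of $\kappa_{\xi_1}\otimes\dots\otimes\kappa_{\xi_k}$. This is (1) for the random compact set $T(\xi)=\operatorname{supp}\kappa_\xi$. The barycentre of $\kappa_\xi$ is a selection of $\overline{co}\,T$ with $Q$-mean $v$. Hence $(x,v)\in\Gamma_Q$.

Since $X\times Y$ is compact and the sets $A_{\nu_j}$ are nonempty, the two steps imply all the assertions. ∎

*Proof of Theorem 3.1.* Take $Q=P$ and $c=1$. By the Borel–Cantelli lemma, the $\nu$-th sample eventually lies in $\Omega_\nu$. Hoeffding's inequality and the same lemma, applied to a countable dense subset of $C(\Xi)$, show that $P_\nu\to P$ weakly almost surely. Neither argument involves the dependence between different samples. Now apply Lemma 3.2. ∎

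Let $\bar S(\xi,\cdot)$ be the mapping whose graph is the closure of $gph\,S(\xi,\cdot)$. The set $cl\,S(\cdot,x)$ is attainable at $x$. By (1) with $k=1$, every set attainable at $x$ lies almost surely in $\bar S(\cdot,x)$. Therefore
$$cl\,gph\,\mathbf ES\ \subset\ \Gamma\ \subset\ gph\,\mathbf E\bar S.\tag{3}$$
For outer semicontinuous $S$ the three sets coincide, which is the known graphical law. For $X=\{x\}$ we recover $S^\nu(x)\to\mathbf ES(x)$.

**3.3 Example** (both inclusions can be strict). Let $\xi$ be uniform on $[0,1]$ and $X=[0,1]$. Put $S(\xi,0)=0$, and
$$S(\xi,x)=\sin(\xi/x)+1_{\mathbb Q}(x-\xi)\qquad(x>0).$$
Almost surely, at each $x$ the indicator is nonzero for at most one sample point, so it does not affect $\Gamma$. For $x>0$ this gives $\Gamma(x)=\{\mathbf E\sin(\xi/x)\}$, whereas $\mathbf E\bar S(x)$ is an interval of length one.

The sample is almost surely rationally independent. By Kronecker's theorem $T\equiv[-1,1]$ is attainable at $0$, and so $\Gamma(0)=[-1,1]$. The fibre of $cl\,gph\,\mathbf ES$ over $0$ is $\{0\}$.

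**3.4 Remark** (integrable bounds). For values in $\mathbb R^m$, the almost sure convergence along a single iid sequence persists if $\|y\|\le\beta(\xi)$ on $S(\xi,x)$ for all $x$, where $\beta\ge1$ is Borel and integrable.

In Step 1, with $Q=P$, use the ordinary strong law for $s_l$ and Lemma 2.1 with $b_i=\beta(\xi_i)$. Here $\nu^{-2}\sum_i\beta(\xi_i)^2\to0$, because $\max_{i\le\nu}\beta(\xi_i)/\nu\to0$. Apply Step 2 to $S/\beta$. Approximating $\beta$ in $L^1(P)$ by continuous functions, and using the strong law for the errors, gives $\int\beta y\,d\mu_j\to\int\beta y\,d\mu$. The set $\beta T$ is attainable for $S$.

The next two examples show that independence cannot be weakened to ergodicity, nor compactness of $Y$ to boundedness.

**3.5 Example** (ergodic samples). On $\Xi=\mathbb R/\mathbb Z$ let $\xi_i=\xi_0+i\alpha$, with $\alpha$ irrational and $\xi_0$ uniform. Let $X=\Xi\times(\{0\}\cup\{1/l:l\ge1\})$. Define $S(\xi,(\theta,1/l))\in\mathbb R^2$ to be $e_1$ if $\xi=\theta+j\alpha$ with $1\le j\le l!$, and $e_2$ if this holds with $l!<j\le2\,l!$. Put $S=0$ in all other cases.

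For $\nu=3\,l!$ we have $S^\nu(\xi_0,1/l)=(1/3,1/3)$. Now take $\nu=l!$. For $l'\ge l$, the summands of $S^\nu(\theta,1/l')$ take at most two of the values $0,e_1,e_2$. For $l'<l$, their average has norm at most $2/l$. So all values of $S^\nu$ are within $2/l$ of the boundary of the triangle with vertices $0,e_1,e_2$. The graphs do not converge.

**3.6 Example** (noncompact range). Let $\xi=(\xi^j)_{j\ge1}$ consist of independent symmetric signs, and let $S(\xi)=\{0\}\cup\{e_j:\xi^j=1\}\subset\ell_2$. Almost surely, some coordinate equals $1$ in the first $\nu$ observations and $-1$ in the next $\nu$. Hence $\mathbf H(S^\nu,S^{2\nu})\ge1/2$.

Keeping only $j\le4^\nu$ gives finite sets with $\Delta(S^\nu,\mathbf ES)\ge1/2$ with probability at least $1-e^{-2^\nu}$. So Theorem 4.2 of (Norkin and Wets, 2012), which we do not use, needs an additional hypothesis.

## 4. Concentration inequalities and large deviations for graphs

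Let $N(r)$ be the largest number of points of $X\times Y$ with mutual distances greater than $r$. Every subset of $X\times Y$ contains an $r$-net of at most $N(r)$ points.

**4.1 Theorem.** Assume (i), (ii), and consider a consistent family. Let $A'_\nu$ be an independent copy of $A_\nu$. For all $\nu$ and all $r,t>0$, each of the following events has probability at most $e^{-t}$:
$$\Delta(\Gamma,A_\nu)>r+\frac b{\sqrt\nu}\Big(1+\sqrt{2(t+\ln N(r))}\Big),\tag{4}$$
$$\mathbf H(A_\nu,A'_\nu)>2r+2b\sqrt{\frac{t+\ln(2N(r))}\nu},\tag{5}$$
$$\mathbf H(A_\nu,\Gamma)>\mathbf E\,\mathbf H(A_\nu,\Gamma)+b\sqrt{2t/\nu}.\tag{6}$$

*Proof.* Let $z=(x,v)\in\Gamma$, where $v=\mathbf Es$ and $s$ is a selection of the closed convex hull of a set attainable at $x$. By (1) and Lemma 2.1,
$$\mathbf E\operatorname{dist}(z,A_\nu)^2\le\frac{\mathbf E\|s\|^2-\|v\|^2}\nu+\frac{b^2-\mathbf E\|s\|^2}\nu\le\frac{b^2}\nu.\tag{7}$$

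By (b), changing one observation moves $A_\nu$ by at most $2b/\nu$ in Hausdorff distance. The inequality of (McDiarmid, 1989) states that a function of independent variables with differences bounded by $c_i$ exceeds its mean by $u$ with probability at most $\exp(-2u^2/\sum c_i^2)$. This gives (6).

Applying the same inequality to $\operatorname{dist}(z,A_\nu)$ on an $r$-net of $\Gamma$, and using (7), gives (4).

Finally, $\mathbf H(A_\nu,A'_\nu)=\sup_z|\operatorname{dist}(z,A_\nu)-\operatorname{dist}(z,A'_\nu)|$. The difference has mean zero, depends on $2\nu$ observations, and is 2-Lipschitz in $z$. A union bound over an $r$-net of $X\times Y$ gives (5). ∎

By (3), the bound (4) also controls $\Delta(gph\,\mathbf ES,gph\,S^\nu)$. By (5), independent replications agree with each other even when their common limit is not the graph of the expectation.

**4.2 Theorem.** Let $X=[0,1]^n$ and let $Y$ be the ball of radius $b>0$ about the origin of $\mathbb R^m$, with $n,m\ge1$ fixed. Then, with the supremum over all $\Xi,P,S$ satisfying (i) and (iii),
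$$\lim_{\nu\to\infty}\sqrt{\frac\nu{\ln\nu}}\ \sup\ \mathbf E\,\Delta(\Gamma,gph\,S^\nu)=b\sqrt{n+m}.$$

*Proof.* For $r=\nu^{-1/2}$ we have $\ln N(r)=\frac{n+m}2\ln\nu+O(1)$. Integrating (4) gives the upper bound.

For the lower bound, fix $\delta\in(0,1)$ and a unit vector $u$, and put $h=\ln\nu/\sqrt\nu$. Choose $L\asymp h^{-(n+m)}$ points $(x_j,y_j)$ that are $h$-separated, have distinct $x_j$, and satisfy $\|y_j\|\le\delta b$. A slightly perturbed lattice will do. With independent symmetric signs $\xi^j$, put
$$S(\xi,x_j)=\{y_j+(1-\delta)b\,\xi^ju\},$$
and $S=\{bu\}$ elsewhere. Then $(x_j,y_j)\in\Gamma$ by (3).

Let $M=\max_j|\nu^{-1}\sum_i\xi_i^j|$. A normalized sum of $\nu$ signs has tail $\exp(-(1+o(1))a^2/2)$ at levels $a\asymp\sqrt{\ln\nu}$. By independence, $M/\sqrt{2\ln L/\nu}\to1$ in probability, and so $M=o(h)$ in probability. With probability tending to one, the maximizing point $(x_j,y_j)$ is thus at distance exactly $(1-\delta)bM$ from $gph\,S^\nu$. Since $2\ln L\sim(n+m)\ln\nu$, it remains to let $\delta\to0$. ∎

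The opposite deviation has no rate, even for continuous mappings. Take $X=\{0\}\cup\{1/j:j\ge1\}$, $S(\xi,0)=0$ and $S(\xi,1/j)=a_j\xi^j$, where $a_j\downarrow0$. By (3), $\Gamma=X\times\{0\}$. Almost surely, for all large $\nu$, some coordinate $j\le4^\nu$ equals $1$ throughout the sample. Hence $\Delta(gph\,S^\nu,\Gamma)\ge a_{4^\nu}$, which can decrease as slowly as we wish.

The exponential asymptotics can nevertheless be found exactly. Let $\mathrm{KL}(Q|P)$ denote relative entropy. By Theorem 3.1, $\Gamma_Q$ is nonempty and compact for every $Q$.

**4.3 Theorem.** Assume (i), (ii), and consider a consistent family. In the space of nonempty compact subsets of $X\times Y$ with the metric $\mathbf H$, the sets $A_\nu$ satisfy the large deviation principle with speed $\nu$ and good rate function
$$I(G)=\inf\{\mathrm{KL}(Q|P):\ \Gamma_Q=G\}.$$

*Proof.* Let $Q\ll P$ and $c,\varepsilon>0$. There is a weakly open set $V\ni Q$ such that, for all large $\nu$,
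$$\mathbf P\{P_\nu\in V,\ \mathbf H(A_\nu,\Gamma_Q)>\varepsilon\}\le e^{-c\nu}.\tag{8}$$
Otherwise these events would meet $\Omega_{\nu_j}$ for neighbourhoods shrinking to $Q$ and some $\nu_j\to\infty$, contradicting Lemma 3.2.

We use Sanov's theorem (Dembo and Zeitouni, 1998): $P_\nu$ satisfies the large deviation principle in the weak topology with rate $\mathrm{KL}(\cdot|P)$, and the level sets $L_c=\{\mathrm{KL}(\cdot|P)\le c\}$ are compact.

*Lower bound.* Let $O$ be open, $\Gamma_Q\in O$ and $\mathrm{KL}(Q|P)<c<\infty$. For small $\varepsilon$, (8) gives
$$\mathbf P\{A_\nu\in O\}\ge\mathbf P\{P_\nu\in V\}-e^{-c\nu}\ge e^{-\nu(\mathrm{KL}(Q|P)+o(1))}.$$

*Upper bound.* Let $C$ be closed and $0<c<\inf_CI$. Each $Q\in L_c$ has $\Gamma_Q\notin C$. By (8), it has a neighbourhood $V_Q$ with $\mathbf P\{P_\nu\in V_Q,\ A_\nu\in C\}\le e^{-c\nu}$ for large $\nu$. Cover $L_c$ by finitely many of these neighbourhoods. By Sanov's theorem, $P_\nu$ misses their union with probability at most $e^{-\nu(c-o(1))}$. Hence $\limsup\nu^{-1}\ln\mathbf P\{A_\nu\in C\}\le-c$.

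*Level sets.* Let $Q\in L_c$, and take $V$ from (8) with $c+1$ in place of $c$. For $Q'\in V\cap L_c$ take $V'$ likewise. Then $\mathbf P\{P_\nu\in V\cap V'\}\ge e^{-\nu(c+o(1))}$, which eventually exceeds $2e^{-(c+1)\nu}$. So some value of $A_\nu$ is within $\varepsilon$ of both $\Gamma_Q$ and $\Gamma_{Q'}$.

Thus $Q\mapsto\Gamma_Q$ is continuous on every $L_c$. Consequently the infimum defining $I$ is attained when finite, and $\{I\le c\}$ is the compact image of $L_c$. ∎

## 5. Limit graphs with a prescribed expectation

We now determine how $\Gamma$ can differ from the graph of the expectation.

**5.1 Theorem.** Let $X$ be a compact metric space. Let $F:X\rightrightarrows H$ have a Borel graph and nonempty compact convex values, and let $G\subset X\times H$ be compact. The following are equivalent.

(A) There are $\Xi,P,Y,S$ satisfying (i)–(iii) with $\mathbf ES=F$ and $\Gamma=G$.

(B) $gph\,F\subset G$, and for every $(x,y)\in G\setminus gph\,F$ there are points $x_j\ne x$ and a compact convex set $C$ such that
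$$x_j\to x,\qquad\mathbf H(F(x_j),C)\to0,\qquad\{x\}\times co(C\cup\{y\})\subset G.$$

If $F$ is single valued, $S$ in (A) can be chosen single valued.

*Proof.* (A)⇒(B). The inclusion $gph\,F\subset G$ is part of (3). Fix $(x,y)\in\Gamma\setminus gph\,F$, and let $(\xi'_i)$ be an independent copy of $(\xi_i)$. For rational $\theta>0$ put $m_\nu=\lceil\theta\nu\rceil$ and consider the mixed samples
$$(\xi_1,\dots,\xi_\nu,\xi'_1,\dots,\xi'_{m_\nu}).$$
By the last assertion of Theorem 3.1, their graphs converge to $\Gamma$ almost surely. By Fubini's theorem we can fix a realization $(\xi_i)$ for which this holds for all rational $\theta$ and almost every $(\xi'_i)$, and for which also $gph\,S^\nu\to\Gamma$ and $S^\nu(x)\to F(x)$.

Choose $(x_\nu,y_\nu)\in gph\,S^\nu$ converging to $(x,y)$. Since $y\notin F(x)$, we have $x_\nu\ne x$ eventually. Along a subsequence, $F(x_\nu)$ converges to a compact convex set $C$.

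Let $w\in C$, and choose $w_\nu\in F(x_\nu)$ with $w_\nu\to w$ along this subsequence. These points do not depend on $(\xi'_i)$. So (7), applied with $X=\{x_\nu\}$, gives
$$\mathbf E\operatorname{dist}\Big(w_\nu,\frac1{m_\nu}\sum_{i\le m_\nu}S(\xi'_i,x_\nu)\Big)^2\le\frac{b^2}{m_\nu}.$$
Along a further subsequence these distances tend to zero almost surely. The mixed graphs then contain points converging to $\big(x,(y+\theta w)/(1+\theta)\big)$. As $\Gamma$ is closed, it contains $\{x\}\times[y,w]$. This proves (B).

(B)⇒(A). If $G=gph\,F$, take $S=F$. Otherwise let $(x_l,y_l)$, $l\ge1$, be a dense sequence in $G\setminus gph\,F$, with corresponding sets $C_l$. Each sequence in (B) has infinitely many distinct terms. So we can choose inductively pairwise distinct points $u_{lj}$, $l,j\ge1$, with
$$d(u_{lj},x_l)+\mathbf H(F(u_{lj}),C_l)\le\frac1{l+j}.$$
Let $\xi=(\xi^{lj})$ have independent Bernoulli coordinates with means $p_{lj}=1/\ln(l+j+6)<1/2$. Put
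$$S(\xi,u_{lj})=\begin{cases}\{y_l\},&\xi^{lj}=1,\\[2pt] F_{lj}:=\big(F(u_{lj})-p_{lj}y_l\big)/(1-p_{lj}),&\xi^{lj}=0,\end{cases}$$
and $S(\xi,x)=F(x)$ at all other points. Then $\mathbf ES=F$. Conditions (ii), (iii) hold with $Y=2K-K$, where $K$ is the closed convex hull of the projection of $G$ to $H$.

For all $k$ and $l$ we have $\sum_jp_{lj}^k=\infty$. So almost surely $\xi_1^{lj}=\dots=\xi_k^{lj}=1$ for infinitely many $j$. Hence $T\equiv\{y_l\}$ is attainable at $x_l$. Together with (3) and closedness of $\Gamma$, this gives $G\subset\Gamma$.

Conversely, $S^\nu(u_{lj})\subset co(F_{lj}\cup\{y_l\})$, and $\mathbf H(F_{lj},C_l)\to0$ as $l+j\to\infty$. Given $\varepsilon>0$, the set $\{u_{lj}\}\times S^\nu(u_{lj})$ is therefore within $\varepsilon$ of $G$, for every $\nu$, apart from finitely many pairs $(l,j)$. For those pairs $S^\nu(u_{lj})\to F(u_{lj})$ almost surely. At all remaining points $S^\nu=F$. Thus $\Gamma\subset G$. ∎

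In particular, every point of $\Gamma$ outside $cl\,gph\,\mathbf ES$ is joined to that set by a segment lying in one fibre of $\Gamma$. Suppose that $X$ has no isolated points and the expectation is a continuous function $f$. Then the possible limits are exactly the compact sets whose fibre over each $x$ contains $f(x)$ and is star-shaped about it.

## 6. Subdifferentials of sample average functions

For a Lipschitz map $F$ from an open subset of $\mathbb R^n$ to $\mathbb R^k$, the generalized Jacobian $\partial F(x)$ is the convex hull of all limits of derivatives $DF(x_j)$ with $x_j\to x$ (Clarke, 1983). It is nonempty, compact and convex, and has a closed graph. It does not change if the $x_j$ must avoid a given Lebesgue null set (Warga, 1981). It follows that
$$\partial(LF)(x)=L\,\partial F(x)\qquad\text{for every linear map }L.\tag{9}$$

**6.1 Theorem.** Assume (i). Let $U\subset\mathbb R^n$ be open and let $f:\Xi\times U\to\mathbb R$ be Borel, integrable in $\xi$ and $b$-Lipschitz in $x$. Put $f^\nu=\nu^{-1}\sum_if(\xi_i,\cdot)$. Let $\Gamma(x)$ be the set of means $\mathbf Es$ of bounded Borel maps $s:\Xi\to\mathbb R^n$ such that, for every $k$,
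$$\big(s(\xi_1),\dots,s(\xi_k)\big)\in\partial\big(f(\xi_1,\cdot),\dots,f(\xi_k,\cdot)\big)(x)\qquad\text{almost surely.}\tag{10}$$
Then, over every nonempty compact $X\subset U$, the graph of $\partial f^\nu$ converges almost surely in Hausdorff distance to the graph of $\Gamma$, and Theorems 4.1 and 4.3 apply to it. Each $\Gamma(x)$ is convex, and
$$\partial\,\mathbf Ef(x)\subset\Gamma(x)\subset\mathbf E\,\partial f(\xi,x).$$

*Proof.* Let $Y$ be the ball of radius $b$. Let $G_k$ be the graph over $X$ of the generalized Jacobian in (10), with its rows as the coordinates $y_i$.

Points of differentiability and the derivatives at them are jointly Borel in $(\xi,x)$. By Carathéodory's theorem, membership in $G_k$ asserts the existence of $kn+1$ convergent sequences and corresponding weights. So the graph of $G_k$ is analytic, and (a) holds. Applying (9) to coordinate projections gives (b). Applying it to the averaging map shows that $A_\nu$ is the graph of $\partial f^\nu$ over $X$. Thus Theorems 3.1, 4.1 and 4.3 apply.

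The fibres of $G_k$ are closed and convex. Hence, if $T$ is attainable at $x$, so is $\{s\}$ for every selection $s$ of $\overline{co}\,T$. This identifies the limit with the set defined by (10), which is convex. The case $k=1$ gives the upper inclusion.

Condition (10) does not involve $X$, so $\Gamma$ has a closed graph on $U$. By the theorems of Rademacher and Fubini, for almost every $x'\in U$ the function $f(\xi,\cdot)$ is differentiable at $x'$ for almost every $\xi$. At such a point $s=\nabla f(\cdot,x')$ satisfies (10), and $\mathbf Es=\nabla\mathbf Ef(x')$ by dominated convergence. Taking limits and convex hulls gives the lower inclusion. ∎

The lower inclusion is strict in Corollary 4 of (Tian and Royset, 2025). The upper one is strict at $0$ for $f(\xi,x)=\xi|x|$ with a symmetric sign $\xi$: there $\Gamma(0)=\{0\}$, while $\mathbf E\,\partial f(\xi,0)=[-1,1]$.

## 7. Conclusions

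For iid samples of a Borel mapping with compact domain and relatively compact range, the sample average graphs always converge (Theorem 3.1). Discreteness, semicontinuity and Glivenko–Cantelli conditions serve only to identify the limit with the closed graph of the expectation. Without them the limit is given by attainable random sets. It obeys one-sided distribution-free bounds (Theorems 4.1, 4.2), governs the large deviations (Theorem 4.3), and is constrained exactly by condition (B) of Theorem 5.1. We have not characterized the mappings for which the deviation of the sample graph from its limit also admits a distribution-free rate.
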